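# Correlation Clustering from Weighted Samples: Exchange Numbers, Low-Rank Weights, and Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling pairs in proportion to their weights turns a correlation clustering instance into a sparse one, and on general graphs the best known polynomial-time approximation ratio is $O(\log n)$. We show that one parameter of the weights bounds the ratio both before and after sampling. This *exchange number* $\kappa$ is at most $4$ for pseudometric weights, at most $r^2$ for weights of rank $r$, and never more than $n/2$. First, a deterministic polynomial-time algorithm has ratio $O(\log 2\kappa)$ on every weighted instance. This refines the general bound and gives $O(\log 2r)$ for rank $r$. Second, for arbitrary signs fixed before sampling, the same algorithm has ratio $O(\log 2\kappa+\log\log(2/\delta))$ with probability $1-\delta$ on a weight-proportional sample of any size. There is no additive error, and the algorithm sees only the sample. Third, from $m$ such samples its output has expected cost $O(\log 2\kappa)\,\mathrm{OPT}+O(Wn/m)$ on the hidden instance of total weight $W$. For $n\le m\le n^2/16$, the additive term is optimal already for unit weights.

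## 1 Introduction

Correlation clustering (CC) [2] seeks a partition of a signed graph that minimizes the weight of positive edges between clusters plus the weight of negative edges inside clusters. Its approximability depends on the weights. Complete unit-weight instances admit a ratio below $4/3$ [1]. Pseudometric weights admit a constant ratio [6], now $2+\varepsilon$ [12]. For arbitrary weights the problem is equivalent to multicut, the known ratio is $O(\log n)$ [7, 10], and every constant ratio is Unique-Games-hard [9].

Shihab, Akter, and Sharma [22] ask which guarantees survive sparsification. They show that $\tilde O(n/\varepsilon^2)$ pairs, drawn in proportion to weight, preserve the cost of every clustering up to $\varepsilon W$. To use this coreset one must solve it, and it is neither complete nor pseudometric even when the original instance was. This leaves the question of which property of the weights makes the sample tractable.

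We give an answer for all weights and all sample sizes. Two pairs $xy$ and $uv$ are *exchangeable* if their four endpoints can be paired in another way without losing much in the product of the weights. The exchange number $\kappa$ bounds the size of a family of mutually non-exchangeable pairs (Definition 2.1). Since products of weights are probabilities of samples, exchangeability constrains the distribution of the sample even when the sample contains no short cycles.

**Contributions.** All upper bounds are achieved by one algorithm, which needs no knowledge of $\kappa$.

- **A ratio of $O(\log 2\kappa)$ for every weighted instance (Section 3).** Corollary 3.2 contains the constant ratios for unit and pseudometric weights and the general $O(\log n)$ ratio, up to constant factors. It also gives bounds for low-rank weights and sums of rescaled pseudometrics (Table 1).
- **The same ratio at every sample size (Sections 3 and 4).** Theorem 3.1 is multiplicative with respect to the optimum of the sample. Corollary 3.3 covers independently observed pairs with probabilities at most $1/2$, including block models and prescribed expected degrees.
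- **Polynomial-time recovery with optimal additive error (Section 5).** With $O(n/\varepsilon)$ samples, the expected cost on the hidden instance is $O(\log 2\kappa)\mathrm{OPT}+\varepsilon W$ (Theorem 5.1). We also show that the standard metric LP has a logarithmic integrality gap on samples, even when $\kappa=1$.

Table 1: Approximation ratios for arbitrary signs. The last column holds on the full instance and, in expectation, on weight-proportional samples of every size.

| Weights | Bound on $\kappa$ | Best earlier full-instance ratio known to us | This paper |
|---|---|---|---|
| Unit | $1$ | below $4/3$ [1] | $O(1)$ |
| Pseudometric | $4$ | $2+\varepsilon$ [12] | $O(1)$ |
| Values in $[1,\Lambda]$ | $\lceil\Lambda^2\rceil$ | $O(\log 2\Lambda)$ [16] | $O(\log 2\Lambda)$ |
| Sum of $q$ vertex-rescaled pseudometrics | $4q^2$ | $O(\log n)$ | $O(\log 2q)$ |
| Rank $r$ | $r^2$ | $O(\log n)$ | $O(\log 2r)$ |
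| Arbitrary | $n/2$ | $O(\log n)$ [7, 10] | $O(\log n)$ |

The closest work on sampled instances is by Rao et al. [21], who delete pairs uniformly from a complete unit-weight instance. Their minimum-disagreement ratios grow as the sampling rate falls, and they require either access to the hidden graph or a polylogarithmic optimum. Query algorithms for unit weights [3, 14] attain additive error $O(n^3/m)$ but choose which pairs to see. Semi-random models [18, 19] place randomness in a planted cut or in the errors. Here the signs are worst-case. Our rounding follows the distinction between heavy and light balls used in [18]. Fan, Lee, and Lee [12] use an approximate Ptolemy inequality for pseudometrics, which is the case $\kappa\le4$ of our condition. For zero-one weights, $\kappa$ is a version of the fooling-set number from communication complexity [11]. Edge switching is a standard tool for random graphs [20]. The main work here is to apply it inside optimal clusters, which depend on the sample and need not remain optimal after a switch.

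## 2 Preliminaries

An instance $G$ has $n$ vertices, signs $s_{uv}\in\{+,-\}$, and symmetric weights $w_{uv}\ge0$ with $w_{uu}=0$ and $W=\sum_{u<v}w_{uv}>0$. Its edges are the pairs of positive weight. We write $\mathrm{obj}_G(\mathcal C)$ for the cost of a clustering and $\mathrm{OPT}(G)$ for the minimum cost.

An *$m$-sample* $H$ consists of $m$ independent edges, each equal to $uv$ with probability $w_{uv}/W$ and carrying the sign $s_{uv}$. We regard $H$ as a unit-weight multigraph whose edges are labeled $1,\dots,m$. Its positive subgraph is $H^+$.

**Definition 2.1** (Exchange number)**.** Edges $xy$ and $uv$ are *$k$-exchangeable* if
$$\max\{w_{xu}w_{yv},\,w_{xv}w_{yu}\}\ \ge\ w_{xy}w_{uv}/k .$$
The exchange number $\kappa=\kappa(w)$ is the least integer $k\ge1$ such that among any $k+1$ edges, two are $k$-exchangeable.

Edges that share a vertex are always exchangeable, so $\kappa\le n/2$. Unit weights have $\kappa=1$. *Vertex rescaling*, which replaces $w_{uv}$ by $c_uc_vw_{uv}$ with $c\ge0$, does not increase $\kappa$.

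**Proposition 2.2** (Weights with small exchange number)**.**

1. *Pseudometric weights have $\kappa\le4$.*
2. *If $w$ agrees off the diagonal with a real matrix of rank $r$, then $\kappa\le r^2$.*
3. *If $w\le w'\le\Lambda w$, then $\kappa(w')\le\lceil\Lambda^2\kappa(w)\rceil$.*
4. *A sum of $q$ weight functions with exchange numbers at most $k$ has $\kappa\le q^2k$.*

*Proof.* (1) Compare [12, Proposition 2.2]. If $w_{xu}$ is the smallest of the four cross weights, the triangle inequality gives $w_{xy}\le2w_{yu}$ and $w_{uv}\le2w_{xv}$.

(2) We adapt the rank argument of [11]. Suppose that $r^2+1$ edges $x_iy_i$ are mutually not $r^2$-exchangeable. They are disjoint, so the matrix $M_{ij}=w_{x_iy_j}$ has rank at most $r$. The matrix with entries $M_{ij}M_{ji}/(M_{ii}M_{jj})$ then has rank at most $r^2$. It is also strictly diagonally dominant of order $r^2+1$, a contradiction.

(3) Every ratio of products in Definition 2.1 changes by a factor of at most $\Lambda^2$.

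(4) Assign each edge to a summand that supplies at least $1/q$ of its weight. Among $qk+1$ edges, some $k+1$ have the same summand. Two of them are $k$-exchangeable for that summand, hence $q^2k$-exchangeable for the sum. □

From now on, exchangeable means $\kappa$-exchangeable. We use the bound on non-exchangeable families through the weighted Caro–Wei inequality [5].

**Lemma 2.3.** *Give finitely many edges positive masses $\mu(e)$. Let $D(e)$ be the total mass of those exchangeable with $e$, including $e$. Then $\sum_e\mu(e)/D(e)\le\kappa$.*

*Proof.* Give each $e$ an independent exponential clock of rate $\mu(e)$. Select $e$ if it rings first among the edges exchangeable with it, which has probability $\mu(e)/D(e)$. No two selected edges are exchangeable. □

We also need some terminology for multigraphs. The *cycle rank* $\rho$ is the number of edges, minus the number of vertices, plus the number of components. For a vertex set $A$, let $\rho(A)$ be the cycle rank of its induced subgraph and $\partial(A)$ the number of edges leaving it.

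The *core* is the maximal subgraph of minimum degree at least two. In a connected graph with a cycle, deleting the core vertices leaves trees, called *twigs*, each attached to the core by one edge. If $\rho\ge2$, the core vertices of degree at least three are *branch vertices*. They divide the core into paths, possibly closed, called *threads*. Replacing every thread by an edge gives the *kernel*. For a set $S$ of branch vertices, $\mathrm{vol}(S)$ is its degree sum in the kernel, and $\rho(S),\partial(S)$ refer to the kernel. Otherwise the ambient graph is $H^+$ unless stated.

**Lemma 2.4.** *(a) In a kernel, $\mathrm{vol}(S)\le6\rho(S)+3\partial(S)$.*

*(b) Let $A$ be connected with $\rho(A)\ge2$, and let $P$ be the core of its induced subgraph. At most $\partial(A)$ half-edges of the ambient core start on $P$ and are not in $P$. The ambient branch vertices on $P$ have volume at most $6\rho(A)+3\partial(A)$.*

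*Proof.* (a) The set $S$ induces $(\mathrm{vol}(S)-\partial(S))/2$ edges and has at most $\mathrm{vol}(S)/3$ vertices.

(b) Such a half-edge either leaves $A$ or enters a twig of $A$ that is incident with an edge leaving $A$. Different half-edges give different leaving edges. Now use $\sum_{v\in P}(\deg_Pv-2)=2\rho(A)-2$ and $j\le3(j-2)$ for $j\ge3$. □

## 3 The Algorithm and Its Guarantee

We use the semidefinite relaxation of CC [7] with triangle inequalities. It assigns a unit vector $\mathbf x_u$ to each vertex and sets $d(u,v)=1-\langle\mathbf x_u,\mathbf x_v\rangle$:
$$\min\ \sum_{s_{uv}=+}w_{uv}\,d(u,v)+\sum_{s_{uv}=-}w_{uv}\,(1-d(u,v))\qquad\text{s.t. } d\text{ is a pseudometric and } d\le1. \tag{SDP}$$
On a sample, multiplicities replace the weights. Every clustering gives a feasible point of the same cost.

**Algorithm 1** SDP-LABEL

**Require:** A weighted signed graph or a sample.

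1. Output every positive component that contains no negative edge as a cluster. Let $V_0$ be the remaining vertices, and stop if $V_0$ is empty.
2. Find a feasible point $d$ of (SDP) on $V_0$ of value at most $2\,\mathrm{OPT}$.
3. Give each $v\in V_0$ a label $c\in V_0$ with $d(v,c)\le1/3$. Minimize, within a factor of two, the weight of positive edges whose ends have different labels.
4. Output the positive components of the label classes.

If $V_0\ne\emptyset$, then $\mathrm{OPT}$ is at least the smallest edge weight. Step 2 therefore needs only that additive accuracy, and (SDP) has an interior point with all distances $1/2$. Step 3 is uniform metric labeling, for which Kleinberg and Tardos [17] give a deterministic polynomial-time 2-approximation with arbitrary assignment costs. Thus the algorithm is deterministic and polynomial.

**Theorem 3.1** (Every sample size)**.** *There is an absolute constant $c$ with the following property. Let $G$ be any instance, $H$ an $m$-sample for any $m$, and $\mathcal C$ the output of SDP-LABEL on $H$. Then*
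$$\mathbb E[\mathrm{obj}_H(\mathcal C)]\le c\log(2\kappa)\,\mathbb E[\mathrm{OPT}(H)].$$
*For every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$\mathrm{obj}_H(\mathcal C)\le c\big(\log2\kappa+\log\log(2/\delta)\big)\,\mathrm{OPT}(H).$$

Here $\kappa$ is the exchange number of $G$. The sample itself can have exchange number $\Omega(n)$ when $\kappa=1$.

**Corollary 3.2** (The full instance)**.** *SDP-LABEL is an $O(\log2\kappa)$-approximation on every weighted instance.*

**Corollary 3.3** (Independent observations)**.** *Fix arbitrary signs. Form a unit-weight graph $H_0$ by keeping each pair independently with probability $p_{uv}\le1/2$. Then SDP-LABEL has expected cost $O(\log2\kappa(p))\,\mathbb E[\mathrm{OPT}(H_0)]$ on $H_0$.*

Theorem 3.1 is proved in Section 4, and the corollaries in Appendix D.

Call a partition *narrow* if each part lies within distance $1/3$ of some vertex. Let $\mathrm{cut}(d)$ be the least positive weight cut by a narrow partition of $V_0$. A negative edge inside a label class has $1-d\ge1/3$. Hence
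$$\mathrm{obj}(\mathcal C)\le6\,\mathrm{OPT}+2\,\mathrm{cut}(d). \tag{1}$$
It suffices to show that a good narrow partition exists. Its construction may use the hidden weights and an optimal clustering.

## 4 Pockets in Optimal Clusters

For every sample $H$, fix an optimal clustering whose clusters are connected in $H^+$. In this section, *cluster* means one of its clusters in $V_0$. Let $f(C)$ count the positive edges leaving $C$ and the negative edges inside $C$. Then
$$f(C)\ge1,\qquad \sum_Cf(C)\le2\,\mathrm{OPT}(H).$$

We first identify edges that can be moved without disconnecting a cluster. Call a thread *closing* if it contains the edge of largest label on some cycle. Such edges are exactly those outside the minimum spanning tree by labels. Thus there are $\rho$ closing threads, and the others form a spanning tree of the kernel.

Suppose $\rho(C)\ge2$, and let $Q$ be the core of $H^+[C]$. For each positive edge leaving $C$, *mark* the vertex of $Q$ nearest to its end in $C$.

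**Lemma 4.1** (Free threads)**.** *One can designate at least $\rho(C)-2f(C)$ closing threads of $Q$ as* free *so that the remaining threads form a connected graph, this graph contains every branch vertex of $Q$, and its core contains every marked vertex.*

*Proof.* If a marked vertex is interior to a closing thread, keep that thread. Otherwise take a maximal path through it in the tree of non-closing threads. Each end has kernel degree at least three, so it is incident with a closing thread. Keep one at each end. The marked vertex now lies on a cycle or on a path whose ends lie on cycles. Declare all other closing threads free. □

Fix such a choice. A cluster with $\rho(C)\le1$ has no free threads. Give an edge on a free thread of length $\ell$ the mass $\mu(e)=1/\ell$. Let $N(e)$ be the set of edges on free threads of $C$ that are exchangeable with $e$. For $A\subseteq C$, define
$$D(e)=\mu(N(e)),\qquad \omega(A)=\sum_{\text{free }e\subseteq A}\frac{\mu(e)}{D(e)} .$$
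By Lemma 2.3, $\omega(C)\le\kappa$. If $\omega(A)$ is small, most free edges in $A$ have nearly all their exchange partners elsewhere in $C$.

Put $\gamma=10^{-3}$, $L=7/\gamma$, and $\eta=\eta_0/\kappa^3$. The absolute constants $0<\eta_0\le\beta\le10^{-5}$ are fixed in Appendix C.

**Definition 4.2** (Pockets)**.** A *pocket* of $C$ is a nonempty connected set $A\subsetneq C$ with
$$\omega(A)\le\eta\qquad\text{and}\qquad\partial(A)\le\gamma\rho(A).$$
Let $a(C)$ be the largest total cycle rank of a family of disjoint pockets of $C$. Call $C$ *crowded* if $f(C)\le\beta a(C)$. Let $Z$ be the sum of $a(C)$ over crowded clusters.

In particular $\sum_Ca(C)\le Z+2\,\mathrm{OPT}(H)/\beta$. The next two results say that pockets are the only obstacle to rounding and that they are rare.

**Proposition 4.3** (Rounding up to pockets)**.** *Let $d$ be feasible for (SDP) on $V_0$, and let $\Delta$ be the total $d$-length of the edges of $H^+[V_0]$. Then*
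$$\mathrm{cut}(d)=O\big(\Delta\log2\kappa+\mathrm{OPT}(H)+Z\big), \tag{2}$$
*and also $\mathrm{cut}(d)=O(\Delta\log(2+\Delta))$.*

The proof (Appendix A) removes $O(\kappa/\eta)$ balls from each cluster, covering all places where $\omega$ is concentrated. If the remainder had large cycle rank, Gaussian partitioning would break it into pockets. So the remainder is nearly a forest, and forests are easy to round.

**Theorem 4.4** (Pockets are rare)**.** *For every instance, every $m$, and every integer $z\ge1$,*
$$\Pr[\,Z=z\ge\mathrm{OPT}(H)\,]\le e^{-z}\Pr[\,\mathrm{OPT}(H)\ge1\,].$$

The proof (Appendices B and C) switches edges in pockets with exchange partners in the same cluster. There are many ways to do so, and each switch lowers the probability of the sample by a factor of at most $\kappa$. There are far fewer ways to undo the switches. This reverse count must not depend on $n$, so the clusters cannot be specified exactly. We specify a slightly larger container for each one. We then locate its pockets by applying Lemma 2.3 to the switched sample.

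*Proof of Theorem 3.1.* The algorithm has $\Delta\le2\,\mathrm{OPT}(H)$. By Theorem 4.4,
$$\mathbb E Z\le\mathbb E\,\mathrm{OPT}(H)+\Pr[\mathrm{OPT}(H)\ge1]\sum_{z\ge1}ze^{-z}\le2\,\mathbb E\,\mathrm{OPT}(H).$$
The first claim follows from (1) and (2).

Let $u=\ln(2/\delta)$. With probability at least $1-\delta$, Theorem 4.4 gives $Z\le\max\{\mathrm{OPT}(H),u\}$. If $\mathrm{OPT}(H)\ge u$, then (2) gives ratio $O(\log2\kappa)$. Otherwise the second bound of Proposition 4.3 gives ratio $O(\log(2+u))$. □

## 5 The Hidden Instance and Lower Bounds

The clusters returned by SDP-LABEL are connected in $H^+$. There are few such clusterings of a given cost, which allows a transfer to $G$ with no logarithmic factor in the additive term.

**Theorem 5.1** (Transfer to the hidden instance)**.** *The output $\mathcal C$ of SDP-LABEL on an $m$-sample, $m\ge1$, satisfies*
$$\mathbb E[\mathrm{obj}_G(\mathcal C)]\le O(\log2\kappa)\,\mathrm{OPT}(G)+O(Wn/m).$$

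The constant in the additive term does not depend on $\kappa$. This is consistent with the $\Omega(n/\varepsilon^2)$ coreset bound in [22], which concerns purely additive approximation of every clustering.

**Proposition 5.2** (Two limits for unit weights)**.**

1. *For $n\le m\le n^2/16$, every algorithm given an $m$-sample has expected cost $\Omega(Wn/m)$ on some unit-weight instance with $\mathrm{OPT}(G)=0$.*
2. *For some unit-weight instances and $m=100n$, the metric LP has integrality gap $\Omega(\log n)$ on the sample with probability $1-o(1)$.*

Here the metric LP is (SDP) without the vector representation. Part 1 is a simple passive version of the query lower bounds in [3, 14]. Proofs are in Appendix D. Finally, since $\kappa\le n/2$, a ratio $o(\log\kappa)$ in Corollary 3.2 would give an $o(\log n)$ approximation for multicut.

## 6 Limitations and Conclusion

The absolute constants are large, and we report no experiments. On full unit-weight and pseudometric instances, the specialized algorithms in Table 1 have much better ratios. The signs must be fixed before sampling. The transfer theorem requires sampling in proportion to the objective's weights, so it does not apply to the uniform-observation lower bound of [22]. A small exchange number is sufficient but not necessary: planar graphs can have large $\kappa$ and still admit a constant ratio [10].

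A single algorithm has ratio $O(\log2\kappa)$ on an instance and, in expectation, on its samples of every size. The property it needs from pseudometric weights is that edges can exchange endpoints. Low-rank weights have this property too, and its effect persists after the triangles have disappeared from the sample.

## A Proof of the Rounding Proposition

We use three standard partitions. The second is from [4], and the third is Gaussian threshold rounding as in [8].

**Lemma A.1.** *Let $d$ be feasible for (SDP).*

*(a) A forest of total length $\Delta$ has a narrow partition cutting at most $3\Delta$ edges.*

*(b) Given $k\ge1$ centers in a graph of total length $\Delta$, one can assign vertices to centers within distance $1/3$ so that every vertex within $1/6$ of a center is assigned and $O(\Delta\log2k)$ edges are cut. The unassigned vertices count as one part.*

*(c) For $\tau\ge1$, there is a random partition that separates $u,v$ with probability at most $3\tau\sqrt{d(u,v)}$ and joins them with probability at most $e^{-\tau^2d(u,v)/4}$.*

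*Proof.* (a) Root each tree and cut at depths spaced $1/3$ apart, with a uniform shift.

(b) Choose a uniform radius in $[1/6,1/3]$ and a random order of the centers. Assign each vertex to the first center whose ball contains it. For an edge $uv$, sort the centers by distance to $\{u,v\}$. The $i$th is the first to reach the edge and cuts it only if it precedes the closer centers and the radius falls between its distances to $u$ and $v$. This has probability at most $6d(u,v)/i$.

(c) Draw independent standard Gaussian vectors $g_1,g_2,\dots$. Assign $u$ to the first $i$ with $\langle g_i,\mathbf x_u\rangle\ge\tau$. Write $d=d(u,v)$, and let $\bar\Phi$ be the Gaussian tail. One vector captures at least one of $u,v$ with probability at least
$$\bar\Phi(\tau)\ge e^{-\tau^2/2}/(2\tau\sqrt{2\pi}).$$
By considering $\mathbf x_u+\mathbf x_v$, it captures both with probability at most
$$\bar\Phi\big(\tau/\sqrt{1-d/2}\big)\le e^{-\tau^2d/4}\,\bar\Phi(\tau).$$
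The angle $\alpha$ between the two vectors is at most $(\pi/2)\sqrt d$. Polar coordinates in their plane show that exactly one is captured with probability at most $(\alpha/\pi)e^{-\tau^2/2}$. Dividing gives both bounds. □

*Proof of Proposition 4.3.* First cut the positive edges between optimal clusters. Fix a cluster $C$, write $f=f(C)$ and $a=a(C)$, and let $\Delta_C$ be its total positive length. For (2), it suffices to partition $C$ narrowly at cost $O(\Delta_C\log(\kappa/\eta)+a+f)$. If $\rho(C)\le1$, delete at most one edge and apply Lemma A.1(a).

Otherwise consider the kernel of $H^+[C]$. Place the contribution of each free thread to $\omega(C)$ on one of its ends. Add weight $1$ at one arbitrary branch vertex. The resulting measure $\nu$ has total weight at most $2\kappa$.

Let $S_j$ be disjoint connected kernel sets with $\nu(S_j)\le\eta$. Enlarge $S_j$ to $A_j\subseteq C$ by adding the threads with both ends in $S_j$ and all attached twigs of $H^+[C]$. Then $A_j\ne C$, $\omega(A_j)\le\eta$, and $\rho(A_j)=\rho(S_j)$. Moreover $\sum\partial(A_j)\le\sum\partial(S_j)+f$. Each $A_j$ is a pocket or has $\rho(A_j)<\partial(A_j)/\gamma$. Lemma 2.4(a) gives
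$$\sum_j\mathrm{vol}(S_j)\le6a+L\Big(f+\sum_j\partial(S_j)\Big). \tag{3}$$

Call a branch vertex *heavy* if its $d$-ball of radius $1/12$ has $\nu$-weight above $\eta/4$. Choose a maximal family of heavy vertices whose balls are disjoint. It has at most $8\kappa/\eta$ members, and every heavy vertex is within $1/6$ of one. Apply Lemma A.1(b) to these centers, cutting $X=O(\Delta_C\log(\kappa/\eta))$ edges. Let $U$ be the set of unassigned branch vertices. None is heavy, and $\partial(U)\le X$.

Partition $U$ by Lemma A.1(c) with $\tau^2=48\ln(8\kappa/\eta)$, and split the parts into kernel components. The component of a given vertex has expected $\nu$-weight at most $\eta/4+2\kappa e^{-\tau^2/48}=\eta/2$. Thus components of weight at most $\eta$ have expected total volume at least $\mathrm{vol}(U)/2$. The distance between the ends of a thread is at most its total length. Taking expectations in (3) and using Cauchy–Schwarz therefore gives
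$$\tfrac12\mathrm{vol}(U)\le6a+L\Big(f+X+6\tau\sqrt{\Delta_C\,\mathrm{vol}(U)}\Big).$$
Hence $\mathrm{vol}(U)=O(a+f+X+\tau^2\Delta_C)$.

Delete one edge from every thread with an end in $U$. The unassigned vertices of $C$ now induce a forest. Lemma A.1(a) completes the proof of (2).

The second bound follows from region growing [15]. In the remaining positive graph, grow a shortest-path ball with edge lengths $d$. Measure its size by the total length it covers, including parts of edges. If no edge leaves the ball of radius $1/6$, output that ball. Otherwise its size is at least $1/6$ and never exceeds $\Delta$. The derivative of the size is at least the number of leaving edges. So at some radius in $[1/6,1/3]$, that number is at most $6\ln(6\Delta)$ times the size. Output this ball, remove it, and repeat. The sizes charged sum to at most $\Delta$. □

## B A Container Lemma

Put $\lambda=4L$. Fix a multigraph $K$ without isolated vertices and an integer $f\ge1$. Set $h=2\lambda f$ and $g(S)=\min\{\mathrm{vol}(S),h\}$. Call a vertex set $U$ *$b$-thin* if all disjoint sets $S_j\subseteq U$ satisfy
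$$\sum_jg(S_j)\le L\sum_j\partial(S_j)+b .$$

**Lemma B.1** (Containers)**.** *Suppose $V(K)$ is $b_0$-thin. For every $b\ge0$ there is a family of at most $4b_0(2+b/f)^{O(f)}$ connected vertex sets with the following property. Every connected $b$-thin set $B$ with $\partial(B)\le f$ and $\mathrm{vol}(B)>\lambda f$ lies in a member $R$ with $\mathrm{vol}(R\setminus B)\le\lambda f$.*

*Proof.* Choose a partition $\mathcal S$ of $V(K)$ maximizing
$$\sum_{S\in\mathcal S}g(S)-\lambda\cdot\#\{\text{edges between parts}\}.$$
Since $g$ is subadditive, we may take its parts connected. The maximum is nonnegative, so $\sum\partial(S)\le(2/\lambda)\sum g(S)$. Thinness gives $\sum g(S)\le2b_0$. Call a part *large* if its volume is at least $2h$, and *small* otherwise.

Fix $B$. Let $c_S$ count the edges between $S\cap B$ and $S\setminus B$, so $\sum c_S\le f$. Splitting a large part along $B$ increases $\sum g$ by the $g$-value of its side of smaller volume. Maximality bounds this value by $\lambda c_S<h$. So that side has volume at most $\lambda c_S$.

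Call a large part *inside* if at least half its volume is in $B$. Let $R$ be the union of $B$ and the inside parts. Then $R$ is connected, $\mathrm{vol}(R\setminus B)\le\lambda f$, and $\partial(R)\le(\lambda+1)f$. Call the vertices of $B$ in other large parts *stray*. Their volume is at most $\lambda f$.

Put $Y=\sum_Sg(S\cap B)$, and let $c_B$ count the edges inside $B$ that join different parts. Compare $\mathcal S$ with the partition consisting of $B$ and the sets $S\setminus B$. The sum of $g$ falls by at most $Y$, and the cut falls by at least $c_B-f$. Hence $\lambda(c_B-f)\le Y$. Since $B$ is $b$-thin,
$$Y\le L(2c_B+f)+b\le Y/2+3Lf+b .$$
Thus $Y=O(f+b)$.

Call each large part, and each single vertex of a small part, a *unit*. There are at most $4b_0$ units. Apart from its stray vertices, $R$ consists of at most $2Y$ units. It contains at least one, because $\mathrm{vol}(B)>\lambda f$.

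We specify one unit of $R$ and explore from it, as in the enumeration of connected sets in [13]. Repeatedly take the first unexamined edge leaving the current set. Report whether its outer end is outside $R$, is stray, or belongs to a unit of $R$. In the last two cases, add the vertex or unit. This recovers $R$ in $O(f+b)$ steps, of which at most $(2\lambda+1)f$ have one of the first two answers. There are $(2+b/f)^{O(f)}$ such answer sequences. □

## C Full Proof of the Pocket Theorem

Fix $z\ge1$ and a sample $H$ with $Z=z\ge\mathrm{OPT}(H)$. Constants hidden by $O(\cdot)$ in this appendix do not depend on $\beta$ or $\eta_0$.

We first record that disjoint subsets $A_i$ of any cluster $C$ satisfy, for every $h\ge0$,
$$\sum_i\min\{\rho(A_i),h\}\le h\kappa/\eta+a(C)+\gamma^{-1}\sum_i\partial(A_i). \tag{4}$$
To see this, split the sets into components. At most $\kappa/\eta$ components equal $C$ or have $\omega>\eta$. Every other one is a pocket or has $\rho<\partial/\gamma$.

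### C.1 Choosing the switches

We treat the crowded clusters independently. Let $C$ be one, with core $Q$, and write $f=f(C)$ and $a=a(C)$. Fix disjoint pockets $A_j$ whose cycle ranks $\rho_j$ sum to $a$. Let $P_j$ be the core of $H^+[A_j]$, which is a union of threads of $Q$.

Since $1\le\partial(A_j)\le\gamma\rho_j$, we have $a\ge1000$. Put $t=\lceil a/100\rceil\le a/50$. There are at most $\gamma a\le t/10$ pockets.

**Reserved threads.** Removing all free threads from $Q$ leaves a connected graph of cycle rank at most $2f$. So the $P_j$ together contain at least $a-2f$ free threads.

Removing the free threads from $P_j$ leaves at most $\partial(A_j)$ components. Indeed, if there are several, each meets an edge of $Q$ outside $P_j$, and Lemma 2.4(b) applies. We can therefore *reserve* at most $\partial(A_j)-1$ free threads of $P_j$ so that removing all the others leaves it connected. If any others remain, also reserve one that maximizes
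$$\psi_0(\theta)=\sum_{e\in\theta}\frac{\mu(e)}{D(e)+a}.$$
Call it the *root* $\theta_j$. At most $\gamma a$ threads are reserved in total, so at least $0.99a$ unreserved free threads lie in the $P_j$.

**Eligible edges.** An edge $e$ on an unreserved free thread of $P_j$ is *eligible* if
$$D(e)\ge\frac{\rho_j}{8\eta},\qquad D(e)\ge\frac a{8\kappa},\qquad \frac1{D(e)+a}\le8\psi_0(\theta_j).$$
The first condition excludes mass at most $a/8$, since $\omega(A_j)\le\eta$. The second excludes mass at most $a/8$, since $\omega(C)\le\kappa$. The third excludes at most $1/8$ of each thread, by Markov's inequality. So the eligible mass is at least $0.6a$. An eligible edge of $P_j$ satisfies
$$\frac1{D(e)}\le\min\Big\{\frac{8\eta}{\rho_j},\ 72\kappa\,\psi_0(\theta_j)\Big\}. \tag{5}$$

**Random choices.** We choose $t$ ordered pairs $(e,e')$ of exchangeable edges, on $2t$ distinct unreserved free threads. At each step, let $J$ be the set of edges on reserved or previously used threads. Then $\mu(J)\le0.05a$.

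Call a free edge $e\notin J$ *blocked* if $\mu(N(e)\setminus J)<D(e)/(2\kappa)$. Such an edge has $D(e)\le2\mu(J)$. Its exchange partners among the blocked edges therefore have mass at most $\mu(J)/\kappa$. Lemma 2.3, applied to the blocked edges, bounds their total mass by $\mu(J)$.

Thus the eligible, unblocked edges outside $J$ have mass at least $a/2$. Choose $e$ among them in proportion to $\mu$. Choose $e'$ in proportion to $\mu$ from $N(e)\setminus J$, excluding the thread of $e$. Since $D(e)\ge4\kappa$, the mass available for $e'$ is at least $D(e)/(2\kappa)-1\ge D(e)/(4\kappa)$.

A given set of $t$ ordered pairs is chosen with probability at most
$$t!\,(8/a)^t\prod\frac{\kappa\,\mu(e)\mu(e')}{D(e)}\ \le\ \prod\frac{\kappa\,\mu(e)\mu(e')}{D(e)}. \tag{6}$$

For each pair, name the ends $e=xy$, $e'=uv$ by a fixed rule so that $w_{xu}w_{yv}\ge w_{xy}w_{uv}/\kappa$. *Switch* the pair: replace $e$ by $xu$ and $e'$ by $yv$, keeping the labels. The replacements are called *new*, and they carry their signs from $G$. Let $H'$ be the result after all crowded clusters are treated. Each switch multiplies the probability of the sample by at least $1/\kappa$.

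### C.2 The switched sample

By Lemma 4.1, every old cluster stays positively connected. Edges between clusters and old negative edges are unchanged. Thus $H'$ has the same positive components and the same set $V_0$. In particular $\mathrm{OPT}(H')\ge1$. Let $K'$ be the union of the kernels of the components of $H'^+[V_0]$ with cycle rank at least two.

For our cluster $C$, let $Q'$ be $Q$ after switching, including its new negative edges. It is connected and has the same degrees as $Q$. Let $P$ be the core of $H'^+[C]$. It contains all marked vertices, and $\rho(P)\ge\rho(C)-2t\ge a/2$.

A twig of $H'^+[C]$ that contains a vertex of $Q$ consists of unmarked vertices of $Q$ and their old twigs. No positive edge leaves $C$ from it. Consequently:

> $(\ast)$ Every vertex of $Q$ lies on $P$, or in a twig of $H'^+$ that is attached to $P$ and contained in $C$.

Let $B$ be the set of vertices of $K'$ on $P$. It is connected, and $\mathrm{vol}(B)\ge a>\lambda f$. By Lemma 2.4(b), at most $f$ half-edges of $K'$ at $B$ are outside $P$. In particular $\partial(B)\le f$.

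**Claim C.1.** *With $h=2\lambda f$, the set $B$ is $O(a+f\kappa/\eta)$-thin, and $V(K')$ is $O(fz\kappa/\eta)$-thin.*

*Proof.* Given disjoint sets $S_i$ in $K'$, add to each its internal threads and all attached twigs. The resulting subsets of $H'^+$ have the same cycle ranks and boundaries as the $S_i$. By Lemma 2.4(a),
$$g(S_i)\le6\min\{\rho(S_i),h\}+3\partial(S_i).$$

Suppose all $S_i\subseteq B$. Intersect the enlarged sets with $C$. This lowers their total cycle rank by at most $f$ and raises their total boundary by at most $f$. Undoing the switches changes these totals by at most $2t$ and $4t$. Apply (4). The coefficient of $\sum\partial(S_i)$ is $6/\gamma+3\le L$, and the remaining terms are $O(a+f\kappa/\eta)$.

For general $S_i$, intersect the enlarged sets with every old cluster and undo all switches. The two totals change by $O(z)$. Sum (4) over the at most $2z$ clusters. Their values $a(\cdot)$ sum to at most $z+2z/\beta\le3z/\eta$. This gives the second bound. □

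### C.3 Describing the switches

Now fix a possible outcome $H'$. We describe the switches in each cluster by a *record*, which can be decoded from $H'$ and $w$ alone. The record begins with $(f,a)$ and has four further parts.

**1. A container.** Record the set $R\supseteq B$ from Lemma B.1. By Claim C.1 and $(a/f)^f\le e^a$, the number of possibilities is at most
$$z\,2^{O(a)}(\kappa/\eta)^{c_1f} \tag{7}$$
for an absolute constant $c_1$. Let $\hat R$ consist of $R$ and the threads of $K'$ with both ends in $R$. It contains $P$. At most $\lambda f$ of its branch vertices and $(\lambda+1)f$ of its threads are outside $P$.

**2. The new negative edges.** Call a negative edge a *candidate* if both ends lie on $\hat R$ or its twigs. Define *zones* of two kinds:

- a single twig;
- a branch vertex or the interior of a thread, together with all twigs attached to it.

Each vertex lies in at most two zones. A zone of the first kind is *foreign* if it is attached to $P$ and not contained in $C$. A zone of the second kind is *foreign* if its branch vertex or thread is outside $P$. There are $O(f)$ foreign zones. Every candidate not contained in $C$ touches one. By $(\ast)$, the new negative edges of $C$ are candidates and touch none.

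Process the remaining candidates in label order. For each, report that it is new in $C$, or old and contained in $C$, or name a foreign zone that it touches. In the last case, discard all candidates touching that zone. There are at most six answers per step and at most $2t+O(f)$ steps. So the new negative edges of $C$ have $2^{O(a)}$ possible descriptions.

The decoder can now form the core $\Gamma$ of the graph consisting of $\hat R$, its twigs, and these negative edges. It is connected, contains $Q'$, and has $\rho(\Gamma)\le\rho(C)+(\lambda+1)f$. We need two more facts about it.

First, an edge of $\Gamma$ outside $Q'$ can meet $Q'$ only at a marked vertex. It must leave $C$ or enter an old twig of $H^+[C]$ from which an edge leaves $C$. Free threads have no marked interior vertices. So the untouched free threads, and the two threads created by each switch, are threads of $\Gamma$.

Second, degrees in $\Gamma$ are at most those in the core of $H^+$. This holds because switching preserves degrees and adds no edge to a twig of $H^+$.

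**3. The pockets that were used.** Every untouched free thread is closing in $\Gamma$, since its fundamental cycle survives with the same labels. The number of other closing threads of $\Gamma$ is therefore at most
$$\rho(\Gamma)-\big(\rho(C)-2f-2t\big)\le(\lambda+3)f+2t\le a .$$

Spread unit mass $\mu'$ uniformly over each closing thread of $\Gamma$. Let $D'(e)$ be the $\mu'$-mass exchangeable with $e$, and set $\psi(\theta)=\sum_{e\in\theta}\mu'(e)/D'(e)$. On an untouched free thread, $D'(e)\le D(e)+a$. Together with Lemma 2.3, this gives
$$\psi(\theta_j)\ge\psi_0(\theta_j),\qquad\sum_\theta\psi(\theta)\le\kappa. \tag{8}$$
The function $\psi$ is known to the decoder.

Let $t_j$ count the chosen pairs whose first edge lies in $P_j$. List the $q\le t/10$ pockets with $t_j\ge1$. For each, record $t_j$, the root $\theta_j$, and the set $B_j$ of branch vertices of $\Gamma$ on $P_j$.

The reserved threads ensure that $B_j$ is connected in the kernel of $\Gamma$. It contains the ends of $\theta_j$. The degree comparison and Lemma 2.4(b) give
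$$v_j:=\mathrm{vol}(B_j)\le7\rho_j .$$
Given $\theta_j$ and $v_j$, there are at most $2^{v_j}$ choices of $B_j$, by exploring with one bit per incident edge.

**4. The switched pairs.** Consider a switch of $xy$ and $uv$ with $xy\in P_j$. The old thread through $xy$ has become the initial segments of two threads of $\Gamma$, leading from $B_j$ to $x$ and to $y$. Record the ordered pair of kernel half-edges at which they start. Also record the positions $i,i'$ of the new edges along them. This determines $x,y,u,v$ and both labels, so the switch can be undone. In each listed pocket, distinguish one switch and record the other $t_j-1$ as a set.

### C.4 Summing over records

Multiply the bound (6) by $\kappa^t$ to account for the change in the probability of the sample. In each pocket, use the second bound of (5) for the distinguished switch and the first for all others. By (8), the result is at most
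$$\kappa^{2t}\prod_{\text{switches}}\frac1{\ell\ell'}\ \prod_{j=1}^q72\kappa\,\psi(\theta_j)\Big(\frac{56\eta}{v_j}\Big)^{t_j-1}, \tag{9}$$
where $\ell,\ell'$ are the lengths of the two old threads of a switch. This quantity depends only on $H'$ and the record. Call it the *weight* of the record. We sum the weights for fixed $(f,a)$.

*Positions.* If the two new threads have lengths $\ell_1,\ell_2$, then $\ell=i+i'-1$ and $\ell'=\ell_1+\ell_2-\ell$. At most $\min\{\ell,\ell'\}$ choices of positions give a particular $\ell$. Hence
$$\sum_{i,i'}\frac1{\ell\ell'}\le\sum_{\ell=1}^{\ell_1+\ell_2-1}\frac1{\max\{\ell,\ell'\}}\le2 .$$

*Half-edges.* In pocket $j$, these contribute at most
$$v_j^2\binom{v_j^2}{t_j-1}\Big(\frac{56\eta}{v_j}\Big)^{t_j-1}\le v_j^2\,e^{56v_j}\,\eta^{t_j-1}.$$

*Pockets.* The sets $B_j$ contribute at most $2^{\sum v_j}\le2^{7a}$. Summing $72\kappa\psi(\theta_j)$ over a root gives at most $72\kappa^2$. The integers $q$, $v_j$, and $t_j$ have $2^{O(a)}$ choices.

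Including (7) and the descriptions of negative edges, the total weight is at most
$$z\,2^{O(a)}(\kappa/\eta)^{c_1f}\,\kappa^{2.2t}\,\eta^{0.9t}.$$
Choose $\beta\le1/(1000c_1)$, so that $c_1f\le t/10$. Since $\eta=\eta_0/\kappa^3$, the total is at most $z\,2^{O(a)}\eta_0^{0.8t}$. As $t\ge a/100$, a sufficiently small absolute $\eta_0$ makes it at most $ze^{-4a}$.

The records of the different crowded clusters are distinct, and their values of $a$ sum to $z$. Their unordered set determines both $H$ and the chosen switches. The sum, over all such sets, of the product of their weights is at most
$$e^{-2z}\exp\Big(\sum_{a\ge1}\sum_{f=1}^{a}e^{2a}\cdot ze^{-4a}\Big)\le e^{-z}. \tag{10}$$

Finally, let $\pi$ be the distribution of an $m$-sample and $\sigma$ the set of all switches. In the sums below, $H$ ranges over samples with $Z=z\ge\mathrm{OPT}(H)$. By (9) and (10),
$$\sum_H\pi(H)=\sum_{H,\sigma}\pi(H)\Pr[\sigma\mid H]\le\sum_{H'}\pi(H')\sum_{(H,\sigma)\mapsto H'}\kappa^{|\sigma|}\Pr[\sigma\mid H]\le e^{-z}\sum_{H':\,\mathrm{OPT}(H')\ge1}\pi(H').$$
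This proves Theorem 4.4. □

## D Proofs of the Corollaries, Transfer, and Lower Bounds

*Proof of Corollary 3.2.* Fix the point $d$ computed on $G$, and let $m\to\infty$. With probability tending to one, the sample contains every edge of $G$ and so has the same $V_0$. There are finitely many partitions. Therefore the sample values of $\mathrm{cut}(d)$, $\Delta$, and $\mathrm{OPT}$, multiplied by $W/m$, converge in probability to their weighted values on $G$. By Theorem 4.4, $Z\le\mathrm{OPT}(H)+2$ with probability at least $1/2$. Passing to the limit in (2) gives $\mathrm{cut}(d)=O(\log2\kappa)\mathrm{OPT}(G)$. Apply (1). □

*Proof of Corollary 3.3.* Put $w_{uv}=-\ln(1-p_{uv})$. Then $p\le w\le2p$, so $\kappa(w)\le4\kappa(p)$. Draw a sample $H$ whose size is Poisson with mean $W$. Its underlying simple graph has the distribution of $H_0$. Conditional on $H_0$, each edge has expected multiplicity at most two.

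Let $d$ be computed from $H_0$. Measured on $H$, we have $\mathbb E\Delta\le4\,\mathbb E\,\mathrm{OPT}(H_0)$ and $\mathbb E\,\mathrm{OPT}(H)\le2\,\mathbb E\,\mathrm{OPT}(H_0)$. Also $\mathbb EZ\le2\,\mathbb E\,\mathrm{OPT}(H)$, by conditioning on the sample size. The value of $\mathrm{cut}(d)$ on $H_0$ is at most its value on $H$. Apply (1) and (2). □

**Lemma D.1** (Connected clusterings generalize)**.** *For arbitrary weights and $u\ge n$, with probability at least $1-4e^{-u}$, every clustering whose clusters are connected in $H^+$ satisfies*
$$(m/W)\,\mathrm{obj}_G(\mathcal C)\le10\,\mathrm{obj}_H(\mathcal C)+18u .$$

*Proof.* A binomial variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence
$$\Pr[\mathbb EX>2X+2y]\le e^{-y}. \tag{11}$$
Let $k^+$ and $k^-$ count the positive and negative sample disagreements of $\mathcal C$.

Apply (11) with $y=2u$ to the positive edges across each of the $2^n$ bipartitions. The failure probability is at most $e^{-u}$. Averaging over random two-colorings of the clusters bounds the positive part of $(m/W)\mathrm{obj}_G(\mathcal C)$ by $2k^++8u$.

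Let $W^-$ be the total negative weight, which we may assume is positive, and let $m^-$ count the negative draws. Except with probability $e^{-u}$, we have $mW^-/W\le2m^-+2u$. Condition on the labels and values of the positive draws. The other draws remain independent.

At most $2^{n+k}$ connected clusterings have $k^+=k$. Indeed, scan the positive edges, and report whether an edge is cut whenever its ends are not already known to be together. There are $k$ answers "cut" and at most $n-1$ others.

Let $\varphi$ be the fraction of negative weight inside the clusters of $\mathcal C$. Apply (11) with $y=2(u+k^+)$ and take a union bound. Except with probability $2e^{-u}$, all connected clusterings satisfy $m^-\varphi\le2k^-+4(u+k^+)$. The negative part of $(m/W)\mathrm{obj}_G(\mathcal C)$ is then at most $4k^-+8k^++10u$. Add the two bounds. □

*Proof of Theorem 5.1.* Integrating Lemma D.1 gives
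$$(m/W)\,\mathbb E\,\mathrm{obj}_G(\mathcal C)\le10\,\mathbb E\,\mathrm{obj}_H(\mathcal C)+O(n).$$
Apply Theorem 3.1 and $\mathbb E\,\mathrm{OPT}(H)\le(m/W)\mathrm{OPT}(G)$. □

*Proof of Proposition 5.2.* (1) Let $k=4\lceil2m/n\rceil$. Color the vertices independently and uniformly with $k$ colors, and make a pair positive exactly when its colors agree. The optimum is zero.

Let $\mathcal E_v$ be the event that $v$ occurs in at most $k/2$ draws, all negative. Condition on a sample satisfying $\mathcal E_v$ and on all other colors. The color of $v$ is then uniform on at least $k/2\ge2$ values. So any algorithm errs on a pair $uv$ with conditional probability at least that of $uv$ being positive.

With probability at least $1/2$, the vertex $v$ occurs in at most $k/2$ draws. In that case at least $n/2$ pairs $uv$ are unsampled. For each of them, the probability that $uv$ is positive and $\mathcal E_v$ holds is at least $1/(2k)$. Summing over $v$ gives expected cost at least $n^2/(16k)=\Omega(Wn/m)$.

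(2) Let $n$ be even, and make a pair positive exactly when it crosses a fixed balanced bipartition. Relative to singletons, a cluster with $x$ and $y$ vertices on the two sides saves $xy-\binom x2-\binom y2\le(x+y)/2$. Thus $\mathrm{OPT}(G)\ge n^2/4-n/2$. Lemma D.1 with $u=n$ gives $\mathrm{OPT}(H)\ge3n$ with probability $1-o(1)$.

Let $k=\lfloor\tfrac12\log_{400}n\rfloor$, and let $d$ be the hop distance in $H^+$, divided by $k$ and truncated at one. The positive edges contribute at most $m/k$ to the LP. A negative edge contributes only if its ends are joined by a positive path of length less than $k$. The expected number of such edges is at most
$$m\sum_{1\le j<k}n^{j-1}(m/W)^j=O(\sqrt n).$$
So the LP value is $O(n/\log n)$ with probability $1-o(1)$. □
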